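\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title{\textbf{Necessary and sufficient conditions for the convergence of a half-space algorithm for nonmonotone variational inequalities over fixed point sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
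\maketitle

\begin{abstract}
We study the variational inequality problem VIP$(\F,C)$, where $C\subseteq\R^n$ is the fixed point set of a cutter. An algorithm of Cegielski, Gibali, Reich and Zalas solves it with one projection onto a half-space per step, provided that $\F$ is continuous, strongly monotone and coercive. We analyze this algorithm without any monotonicity, allowing $\F$ to be set-valued and to be evaluated with vanishing errors. We prove that the cluster sets of its bounded runs are exactly the internally chain transitive sets of the system $\dot y\in-\F(y)-N_C(y)$. Strong monotonicity can be replaced by the global asymptotic stability of the solution for this system, and this condition is also necessary in two precise senses. A restart rule removes the need for coercivity. The results are applied to hierarchical optimization with a nonconvex and nonsmooth upper level.
\end{abstract}

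\section{Introduction}

Let $C\subseteq\R^n$ be nonempty, closed and convex, and let $\F:\R^n\to\R^n$. The variational inequality problem VIP$(\F,C)$ asks for a point $x^*\in C$ with
\begin{equation}\label{eq:vip}
\langle\F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.
\end{equation}
In terms of the normal cone $N_C$, this reads $0\in\F(x^*)+N_C(x^*)$, which is how we understand the problem when $\F$ is set-valued. We refer to Facchinei and Pang \cite{FP} for background. The basic iteration for \eqref{eq:vip} is
\begin{equation}\label{eq:pg}
x^{k+1}=P_C(x^k-\tau_k\F(x^k)),
\end{equation}
where $\tau_k>0$ and $P_C$ is the metric projection onto $C$.

Since $P_C$ is often expensive, Fukushima \cite{F86} projected instead onto a half-space containing $C$, and Censor and Gibali \cite{CG} widened the choice of this half-space. Yamada and Ogura \cite{YO} described $C$ as the fixed point set of a quasi-nonexpansive operator. Cegielski, Gibali, Reich and Zalas \cite{CGRZ} combined the two ideas. For a cutter $T$ with $\Fix(T)=C$, they proposed the method
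\begin{equation}\label{eq:method}
x^{k+1}=Q_k\left(x^k-\rho_k\frac{\F(x^k)}{\|\F(x^k)\|}\right),
\end{equation}
where $Q_k$ is a relaxed projection onto the half-space determined by $x^k$ and $T(x^k)$, $\rho_k\to0$ and $\sum_k\rho_k=\infty$. Their main result \cite[Theorem 4.5]{CGRZ} gives convergence to the solution under the following assumptions: $I-T$ is closed at $0$; $\F$ is continuous and strongly monotone on an $\eps$-neighborhood of $C$; and there are $q\in C$, $\beta>0$ and a bounded set $E$ such that
\begin{equation}\label{eq:coer}
\langle\F(x),x-q\rangle\ge\beta\|\F(x)\|\quad\text{for all }x\notin E.
\end{equation}

Later convergence results for such methods also rely on monotonicity. Gibali, Reich and Zalas treated sequences of cutters \cite{GRZ15} and Hilbert spaces \cite{GRZ17}, in both cases for strongly monotone $\F$; see also \cite{CGRZ20}. For sets given by convex inequalities, Bello Cruz and Iusem \cite{BI10} and Behling et al.\ \cite{BBILS} treated paramonotone operators. Merely monotone operators have been handled by adding averaging \cite{BI12} or further cuts \cite{DM}. Projection methods for nonmonotone problems, such as that of \cite{BD}, usually require a Minty solution, that is, a point $x^*\in C$ with $\langle\F(x),x-x^*\rangle\ge0$ for all $x\in C$.

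Here we determine the behavior of \eqref{eq:method} without assumptions of this kind. It is governed by the projected dynamical system
\begin{equation}\label{eq:pds}
\dot y(t)\in-\F(y(t))-N_C(y(t)),
\end{equation}
whose rest points are the solutions of VIP$(\F,C)$. We only require $\F$ to be upper semicontinuous, with compact convex values, at the points of $C$, and we allow vanishing errors in its evaluation. Our results are the following.
\begin{itemize}
\item[(a)] If $x^*$ is globally asymptotically stable for \eqref{eq:pds}, then every run either converges to $x^*$ or tends to infinity. The latter is ruled out by \eqref{eq:coer}, by small steps and errors, or by a restart rule which uses no information about the problem (Theorem \ref{thm:main}). This contains \cite[Theorem 4.5]{CGRZ} and covers problems which have no Minty solution.
\item[(b)] For any fixed starting point, cutter and step sizes, the cluster sets of the bounded runs are exactly the internally chain transitive sets of \eqref{eq:pds} (Theorem \ref{thm:limit}).
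\item[(c)] The stability assumption is necessary (Theorem \ref{thm:nec}). Under \eqref{eq:coer}, it follows from the convergence to $x^*$ of all bounded runs with vanishing errors. For locally Lipschitz $\F$, it follows from the uniform convergence of the error-free method.
\end{itemize}
For Lipschitz $\F$ and boundedly regular $T$, we also obtain (a) in Hilbert space (Theorem \ref{thm:hilbert}).

The comparison of an iteration with a differential equation is a classical technique. For the exact projection method \eqref{eq:pg} it goes back to Kushner and Clark \cite{KC} and to Dupuis and Nagurney \cite{DN}; see also Kloeden and Lorenz \cite{KL} on stable sets under discretization. Bena\"{\i}m and Hirsch \cite{BH} characterized the limit sets of asymptotic pseudotrajectories by chain transitivity, and Bena\"{\i}m, Hofbauer and Sorin \cite{BHS} developed this approach for differential inclusions. Our use of stability and of chains follows these works. Inexact projections were studied in this way by Bianchi and Hachem \cite{BiH}, for monotone operators and linearly regular sets, and by Shah and Borkar \cite{SB}, who compute the projection on a faster time scale.

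The difficulty with \eqref{eq:method} is that no error bound is assumed for $T$. The displacement caused by $Q_k$ may then exceed $\rho_k$ by an unbounded factor, so the method is not a small perturbation of \eqref{eq:pg}. Moreover, the normalization is singular at the zeros of $\F$. We show in Proposition \ref{prop:track} that, after a suitable change of time, the iterates nevertheless follow \eqref{eq:pds}. To the best of our knowledge, this fact and the results (a)--(c) are new.

Section \ref{sec:pre} collects facts about cutters and about the system \eqref{eq:pds}. The conditions and the algorithm are stated in Section \ref{sec:alg}, and the main results are proved in Section \ref{sec:con}. Section \ref{sec:app} treats a hierarchical optimization problem.

\section{Preliminaries}\label{sec:pre}

Throughout the paper, $C\subseteq\R^n$ is nonempty, closed and convex. Our results are invariant under translations, so in proving them we assume that $0\in C$.

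\begin{notation}
We write $B(x,r)$ for the closed ball, $B_r:=B(0,r)$ and $d(x):=\dist(x,C)$. For a set $A$, we put $A_r:=\{x\mid\dist(x,A)\le r\}$. The \texttt{normal cone} at $y\in C$ is $N_C(y):=\{\nu\mid\langle\nu,c-y\rangle\le0\text{ for all }c\in C\}$.
\end{notation}

Taking $c=P_C(x)$, we see that
\begin{equation}\label{eq:normal}
\langle\nu,x-y\rangle\le\|\nu\|\,d(x)\quad\text{for all }\nu\in N_C(y)\text{ and }x\in\R^n.
\end{equation}

\begin{definition}
Put $H(x,y):=\{u\mid\langle u-y,x-y\rangle\le0\}$. An operator $T:\R^n\to\R^n$ is a \texttt{cutter} if $\emptyset\ne\Fix(T)\subseteq H(x,T(x))$ for every $x$. We say that $I-T$ is \texttt{closed at} $0$ if $x^j\to x$ and $x^j-T(x^j)\to0$ imply $x\in\Fix(T)$.
\end{definition}

Resolvents of maximal monotone operators having a zero, and subgradient projections, are cutters with this property. If $U$ is quasi-nonexpansive, then $(I+U)/2$ is a cutter with the same fixed points. If $H$ is closed and convex, $\mu\in(0,1)$ and $\alpha\in[\mu,2-\mu]$, then $Q:=I+\alpha(P_H-I)$ is nonexpansive and, since $\alpha(2-\alpha)\ge\mu$,
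\begin{equation}\label{eq:sqne}
\|Q(x)-c\|^2\le\|x-c\|^2-\mu\|P_H(x)-x\|^2\quad\text{for all }c\in H.
\end{equation}
These facts can be found in \cite{Ceg}.

\begin{definition}
A set-valued operator $\F$ on $\R^n$ with nonempty values is \texttt{admissible} if, for each $x\in C$, the set $\F(x)$ is compact and convex, and for each $\eps>0$ there is $\delta>0$ with $\F(B(x,\delta))\subseteq\F(x)+B_\eps$. For $\sigma\ge0$ we put
\[
\F^\sigma(x):=\F(B(x,\sigma))+B_\sigma.
\]
\end{definition}

A single-valued operator is admissible exactly when it is continuous at each point of $C$. In the rest of this section, $\F$ is admissible.

\begin{lemma}\label{lem:F}
\begin{itemize}
\item[(i)] If $x^j\to x\in C$, $\sigma_j\to0$ and $g^j$ lies in the closed convex hull of $\F^{\sigma_j}(x^j)$, then $\dist(g^j,\F(x))\to0$.
\item[(ii)] For each $R>0$ there are $\delta>0$ and $M\ge1$ such that $\F^\delta(x)\subseteq B_M$ whenever $x\in B_R$ and $d(x)\le\delta$.
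\end{itemize}
\end{lemma}

\begin{proof}
For each $\eps>0$, the closed convex set $\F(x)+B_\eps$ contains $\F^{\sigma_j}(x^j)$ for large $j$. This gives (i). If (ii) failed, there would be $x^j\in B_R$ with $d(x^j)\to0$ and $g^j\in\F^{1/j}(x^j)$ with $\|g^j\|\to\infty$. This contradicts (i) along a convergent subsequence of $\{x^j\}$.
\end{proof}

\begin{definition}
A \texttt{trajectory} is a locally absolutely continuous function $y$ from an interval into $C$ which satisfies \eqref{eq:pds} almost everywhere.
\end{definition}

Every point of $C$ is the initial point of a trajectory defined on some interval $[0,\tau]$, $\tau>0$. This is Henry's existence theorem \cite{Henry}, \cite[Section 5.6]{AC}, applied to the intersection of $C$ with a ball. By measurable selection, each trajectory satisfies
\[
\dot y=-w-\nu,\qquad w(t)\in\F(y(t)),\quad\nu(t)\in N_C(y(t))
\]
almost everywhere, with measurable $w$ and $\nu$. If any curve $y$ in $C$ is differentiable at an interior point $t$ of its domain and $\nu\in N_C(y(t))$, then $\langle\nu,y(\cdot)\rangle$ is maximal at $t$, so
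\begin{equation}\label{eq:orth}
\langle\nu,\dot y(t)\rangle=0.
\end{equation}
Along a trajectory we therefore have, almost everywhere and for all $c\in C$,
\begin{equation}\label{eq:traj}
\|\dot y\|^2+\|\nu\|^2=\|w\|^2\quad\text{and}\quad\frac{d}{dt}\|y-c\|^2\le-2\langle w,y-c\rangle.
\end{equation}
In particular, the trajectories lying in a given bounded set have a common Lipschitz constant.

The inequality in \eqref{eq:traj} characterizes trajectories and is preserved under limits. This is the idea behind the integral solutions of B\'enilan and Brezis; see \cite[Chapter III]{Brezis}.

\begin{lemma}\label{lem:closure}
Let the measurable functions $X_j:[0,\tau]\to\R^n$ converge uniformly to a Lipschitz function $y:[0,\tau]\to C$. Let $w_j$ be measurable and uniformly bounded, with $\dist(w_j(t),\F(y(t)))\to0$ almost everywhere. Suppose that
\begin{equation}\label{eq:int}
\|X_j(t')-c\|^2\le\|X_j(t)-c\|^2-2\int_t^{t'}\langle w_j,X_j-c\rangle+o(1)
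\end{equation}
as $j\to\infty$, for all $c\in C$ and $0\le t<t'\le\tau$. Then $y$ is a trajectory.

In particular, any uniformly bounded sequence of trajectories on $[0,\tau]$ has a subsequence which converges uniformly to a trajectory.
\end{lemma}

\begin{proof}
We may assume that $w_j\to w$ weakly in $L^2$. Mazur's lemma and the convexity of $\F(y(t))$ give $w(t)\in\F(y(t))$ almost everywhere. In the limit, \eqref{eq:int} holds for $y$ and $w$ with no error term. Let $t$ be a Lebesgue point of $w$ at which $y$ is differentiable. Dividing by $t'-t$ and letting $t'\downarrow t$, we get $\langle\dot y(t)+w(t),y(t)-c\rangle\le0$ for all $c\in C$. Thus $-\dot y(t)-w(t)\in N_C(y(t))$. The last assertion follows from the first one, \eqref{eq:traj}, Lemma \ref{lem:F} and the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{definition}[see \cite{BHS}]
Let $K\subseteq C$ be nonempty and compact. An $(\eps,\tau)$-\texttt{chain} in $K$ from $a$ to $b$ is a finite sequence of trajectories $y_i:[0,\tau_i]\to K$, $i=1,\dots,m$, with $\tau_i\ge\tau$ and
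\[
\|a-y_1(0)\|\le\eps,\quad\|y_i(\tau_i)-y_{i+1}(0)\|\le\eps\ \ (i<m),\quad\|y_m(\tau_m)-b\|\le\eps.
\]
The set $K$ is \texttt{internally chain transitive} (ICT) if such a chain exists for all $a,b\in K$ and all $\eps,\tau>0$.
\end{definition}

\begin{definition}
A nonempty, closed and bounded set $A\subseteq C$ is \texttt{globally asymptotically stable} (GAS) if the trajectories starting at time $0$ have the following properties on their intervals of definition.
\begin{itemize}
\item[(S1)] For each $\eps>0$ there is $\delta>0$ such that trajectories starting in $A_\delta$ remain in $A_\eps$.
\item[(S2)] For each $R>0$ there is $R'>0$ such that trajectories starting in $B_R$ remain in $B_{R'}$.
\item[(S3)] For all $R,\eps>0$ there is $\tau>0$ such that trajectories starting in $B_R$ lie in $A_\eps$ at all times $t\ge\tau$.
\end{itemize}
\end{definition}

If $\{x^*\}$ is GAS, then a trajectory starting at $x^*$ is constant by (S1), so $x^*$ solves VIP$(\F,C)$. Property (S2) does not involve $A$. It holds if $C$ is bounded and, by \eqref{eq:traj}, if \eqref{eq:coer} is satisfied. Under (S2), local existence shows that every trajectory can be prolonged to all later times.

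The next two lemmas are standard; compare \cite[Theorem 4.3 and Proposition 3.27]{BHS}. We give the short proofs in our setting.

\begin{lemma}\label{lem:ict}
Let $X:[0,\infty)\to\R^n$ be bounded, and suppose that for every $\tau>0$,
\begin{equation}\label{eq:apt}
\inf_y\sup_{0\le t\le\tau}\|X(\theta+t)-y(t)\|\to0\quad\text{as }\theta\to\infty,
\end{equation}
where the infimum is over all trajectories on $[0,\tau]$. Then the set $K$ of cluster points of $X$ at $\infty$ is ICT. The analogous statement holds at $-\infty$.
\end{lemma}

\begin{proof}
If $\theta_j\to\infty$, then by Lemma \ref{lem:closure} a subsequence of $X(\theta_j+\cdot)$ converges uniformly on $[0,\tau]$ to a trajectory, and this trajectory lies in $K$. Hence \eqref{eq:apt} also holds with the infimum restricted to trajectories in $K$. Given $a,b\in K$ and $\eps,\tau>0$, take large $\theta$ and $\theta'\ge\theta+\tau$ with $\|X(\theta)-a\|\le\eps/2$ and $\|X(\theta')-b\|\le\eps/2$. Divide $[\theta,\theta']$ into intervals with lengths in $[\tau,2\tau]$. On each of them $X$ is within $\eps/2$ of a trajectory in $K$, and these trajectories form the required chain. The proof at $-\infty$ is the same.
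\end{proof}

\begin{lemma}\label{lem:lyap}
Let $\Lambda\subseteq C$, and let $V:C\to\R$ be continuous and nonincreasing along trajectories. Suppose that $V(y(1))<V(y(0))$ for every trajectory $y$ on $[0,1]$ with $y(0)\notin\Lambda$.
\begin{itemize}
\item[(i)] If $V(\Lambda)$ has empty interior, then every ICT set lies in $\Lambda$, and $V$ is constant on it.
\item[(ii)] If $V$ has bounded sublevel sets, then every nonempty sublevel set $A=\{V\le c\}$ which contains $\Lambda$ is GAS.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $K$ be ICT. If $V$ is not constant on $K$, choose $c\notin V(\Lambda)$ with $\min_KV<c<\max_KV$. Each trajectory $y:[0,1]\to K$ with $V(y(0))\le c$ has $V(y(1))<c$. By Lemma \ref{lem:closure}, $V(y(1))\le c-\eta$ with $\eta>0$ independent of $y$. As $V$ is uniformly continuous on $K$, for small $\eps$ no $(\eps,1)$-chain in $K$ leads from a minimizer of $V|_K$ to a maximizer, a contradiction. So $V$ is constant on $K$. By Lemma \ref{lem:closure}, each point of $K$ is the initial point of a trajectory $y:[0,1]\to K$, and hence belongs to $\Lambda$.

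(ii) Property (S2) is clear. By compactness, for each $\eps>0$ there are $\eta,\delta>0$ with $C\cap A_\delta\subseteq\{V\le c+\eta\}\subseteq A_\eps$, which gives (S1). For each $c'$, Lemma \ref{lem:closure} gives a positive lower bound for $V(y(0))-V(y(1))$ over the trajectories with $c+\eta\le V(y(0))\le c'$. This yields (S3).
\end{proof}

\section{The algorithm}\label{sec:alg}

As in \cite{GRZ15,GRZ17}, we let the cutter depend on the iteration. We impose two conditions.

\begin{condition}\label{con:F}
The operator $\F$ is admissible.
\end{condition}

\begin{condition}\label{con:T}
Each $T_k$, $k\ge0$, is a cutter with $C\subseteq\Fix(T_k)$, and there is an integer $s\ge1$ with the following property. For all $R,\eps>0$ there is $\eta>0$ such that, for all $k\ge0$ and $y^0,\dots,y^{s-1}\in B_R$,
\[
\max_{0\le l<s}\max\left\{\|y^l-y^0\|,\ \|T_{k+l}(y^l)-y^l\|\right\}\le\eta\quad\Longrightarrow\quad d(y^0)\le\eps.
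\]
\end{condition}

\begin{remark}\label{rem:T}
Condition \ref{con:T} holds with $s=1$ in the setting of \cite{CGRZ}, where $T_k=T$, $C=\Fix(T)$ and $I-T$ is closed at $0$. Indeed, if it failed, a convergent sequence of counterexamples with $\eta\to0$ would produce a fixed point outside $C$. The same argument applies when $C$ is the common fixed point set of finitely many such cutters, each of which is used at least once in any $s$ consecutive steps.
\end{remark}

Fix $\mu\in(0,1)$. The relaxation parameters $\alpha_k$, the step sizes $\rho_k>0$ and the error levels $\sigma_k\ge0$ are required to satisfy
\begin{equation}\label{eq:par}
\alpha_k\in[\mu,2-\mu],\qquad\rho_k\to0,\qquad\sum_k\rho_k=\infty,\qquad\sigma_k\to0.
\end{equation}

\begin{algorithm}\label{alg}\

\textbf{Initialization}: Take any $x^0\in\R^n$.

\textbf{Iteration step}: For $k=0,1,\dots$,
\begin{enumerate}
\item[(1)] select $g^k\in\F^{\sigma_k}(x^k)$, and put $z^k:=x^k-\rho_kg^k/\|g^k\|$ if $g^k\ne0$ and $z^k:=x^k$ otherwise;
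\item[(2)] with $H_k:=H(x^k,T_k(x^k))$ and $Q_k:=I+\alpha_k(P_{H_k}-I)$, put
\[
x^{k+1}:=Q_k(z^k).
\]
\end{enumerate}
The \textbf{restarted algorithm} has one more step:
\begin{enumerate}
\item[(3)] if $\|x^{k+1}-x^0\|>2^m$, where $m$ is the number of restarts made so far, then restart by setting $x^{k+1}:=x^0$. The index $k$ is not reset.
\end{enumerate}
\end{algorithm}

A \texttt{run} is a sequence generated by steps (1) and (2), with parameters as in \eqref{eq:par}. We also allow a run to begin at an index $p>0$. A run is \texttt{exact} if all $\sigma_k$ vanish. For single-valued $\F$ and $T_k=T$, the exact runs are those of \cite[Algorithm 3.7]{CGRZ}. Step (3) is the device of expanding truncations from stochastic approximation; see Chen \cite{Chen}. The next example shows that \eqref{eq:coer} cannot simply be deleted from the theorem of \cite{CGRZ}.

\begin{example}\label{ex:escape}
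Let $n=1$, $r(x):=x/(1+x^2)$ and $T(x):=x-r(x)$, so that $C=\{0\}$. Let $\F$ be continuous, with $\F(x)=x$ on $[-1,1]$ and $\F(x)=-1$ for $x\ge2$. For $\alpha_k=1/2$ and $x^k\ge2$, an exact step gives $x^{k+1}=x^k+(\rho_k-r(x^k))/2$. With $x^0=2$ and $\rho_k:=3r(x^k)$, we get $x^{k+1}=x^k+r(x^k)\to\infty$, and \eqref{eq:par} holds.
\end{example}

We now give two classes of problems whose solution is GAS.

\begin{example}\label{ex:strict}
Suppose that $x^*\in C$ and $\langle w,x-x^*\rangle>0$ for all $x\in C\setminus\{x^*\}$ and $w\in\F(x)$. Then $\{x^*\}$ is GAS, by \eqref{eq:traj} and Lemma \ref{lem:lyap}(ii) with $V=\|\cdot-x^*\|^2$. In particular, this holds if $x^*$ solves VIP$(\F,C)$ and $\F$ is strictly monotone on $C$.
\end{example}

\begin{example}\label{ex:nonmon}
Let $C$ be given by finitely many inequalities $x_i-x_j\le c_{ij}$. Let $\F(x)=Gx-b$, where $G_{ii}-\sum_{j\ne i}|G_{ij}|\ge a>0$ for all $i$.

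Take two trajectories $y,\tilde y$ with normal components $\nu,\tilde\nu$, and put $u:=y-\tilde y$ and $m:=\|u\|_\infty$. Consider a time at which $m>0$, these functions are differentiable and \eqref{eq:pds} holds. Interchanging $y$ and $\tilde y$ if necessary, we may assume that $J:=\{i\mid u_i=m\}$ is nonempty. Then $\dot m=\dot u_i$ for $i\in J$. Let $e$ be the indicator vector of $J$. If $i\notin J$ and $j\in J$, then $y_i-y_j<\tilde y_i-\tilde y_j$. Hence $y-\eta e$ and $\tilde y+\eta e$ belong to $C$ for small $\eta>0$, and so $\langle\nu-\tilde\nu,e\rangle\ge0$. It follows that
\[
|J|\,\dot m=-\langle Gu,e\rangle-\langle\nu-\tilde\nu,e\rangle\le-a|J|\,m.
\]
Trajectories exist for all positive times, because $\F$ has linear growth. The time-$t$ maps, $t>0$, are thus commuting strict contractions of $C$ in the maximum norm. Their common fixed point $x^*$ is GAS and is the only solution of VIP$(\F,C)$.

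For instance, let $\F(x)=(0.1x_1,\ x_2-0.9x_1)$ and $C=\{x\in\R^2\mid x_2\le x_1\}$. Then $x^*=0$, but $\langle\F(x),x-x^*\rangle=-0.4$ at $x=(2,1)\in C$. A Minty solution for a continuous operator solves \eqref{eq:vip}, so this problem has no Minty solution. Nor is $\F$ a gradient.
\end{example}

\section{Convergence}\label{sec:con}

Conditions \ref{con:F} and \ref{con:T} are assumed throughout this section. Constants may depend on $\F$, $C$, $\{T_k\}$ and $\mu$. We write $r_k:=\|T_k(x^k)-x^k\|$. The first two lemmas do not involve $\F$ and hold for arbitrary vectors $g^k$.

\begin{lemma}\label{lem:step}
For every $k$ and every $c\in C$,
\begin{align}
\|x^{k+1}-c\|&\le\|z^k-c\|\le\|x^k-c\|+\rho_k,\label{eq:fejer}\\
\|x^{k+1}-x^k\|&\le2r_k+\rho_k,\label{eq:move}\\
d(x^{k+1})&\le\left(d(x^k)^2-\mu r_k^2\right)^{1/2}+\rho_k.\label{eq:dist}
\end{align}
\end{lemma}

\begin{proof}
Since $C\subseteq H_k$, \eqref{eq:fejer} follows from \eqref{eq:sqne}. Since $P_{H_k}(x^k)=T_k(x^k)$, we have $\|Q_k(x^k)-x^k\|\le2r_k$ and, by \eqref{eq:sqne}, $d(Q_k(x^k))^2\le d(x^k)^2-\mu r_k^2$. Finally, $\|x^{k+1}-Q_k(x^k)\|\le\rho_k$, because $Q_k$ is nonexpansive.
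\end{proof}

The next lemma is a uniform version of \cite[Lemma 4.3]{CGRZ}.

\begin{lemma}\label{lem:feas}
For all $R,\eps>0$ there are $\delta>0$ and an integer $N$ with the following property. Let $x^p,\dots,x^q\in B_R$, and let $\rho_k\le\delta$ for $p\le k<q$. If $q-p\ge N$ or $d(x^p)\le\delta$, then $d(x^q)\le\eps$. In particular, $d(x^k)\to0$ if $\{x^k\}$ is bounded.
\end{lemma}

\begin{proof}
Let $\eta$ correspond to $R$ and $\eps/2$ in Condition \ref{con:T}, and put
\[
\theta:=\frac{\eta}{3s},\quad\gamma:=\frac{\mu\theta^2}{4R},\quad\delta:=\min\left\{\theta,\frac\gamma s,\frac{\eps}{4s}\right\},\quad N:=s\lceil R/\gamma\rceil.
\]
By \eqref{eq:dist}, the distance to $C$ grows by at most $\delta$ per step. Let $p\le k\le q-s$ and $d(x^k)>\eps/2$. Then $r_{k+l}>\theta$ for some $0\le l<s$. Otherwise \eqref{eq:move} would give $\|x^{k+l}-x^k\|\le\eta$ for all these $l$, contrary to Condition \ref{con:T}. As $d\le R$ on $B_R$, \eqref{eq:dist} now gives
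\[
d(x^{k+s})\le d(x^k)-\frac{\mu\theta^2}{2R}+s\delta\le d(x^k)-\gamma.
\]
Consequently, once the inequality $d(x^{p+js})\le\eps/2+s\delta$ holds, it persists for all larger $j$ with $p+js\le q$. It holds for $j=0$ if $d(x^p)\le\delta$, and for some $j\le N/s$ if $q-p\ge N$. In both cases $d(x^q)\le\eps/2+2s\delta\le\eps$.
\end{proof}

To deal with the normalization, we attach a time scale to each run. Put
\begin{equation}\label{eq:clock}
\lambda_k:=\frac{\rho_k}{\max\{\|g^k\|,\sqrt{\rho_k}\}},\qquad v^k:=\frac{x^k-z^k}{\lambda_k},\qquad t_{k+1}:=t_k+\lambda_k,
\end{equation}
with initial time $0$, and let $X(t):=x^k$ for $t\in[t_k,t_{k+1})$. If $g^k=0$ or $\|g^k\|\ge\sqrt{\rho_k}$, then $v^k=g^k$. Otherwise $v^k=\sqrt{\rho_k}\,g^k/\|g^k\|$. Hence
\begin{equation}\label{eq:v}
z^k=x^k-\lambda_kv^k,\qquad\|v^k-g^k\|\le\sqrt{\rho_k},\qquad\lambda_k\le\sqrt{\rho_k},
\end{equation}
and
\begin{equation}\label{eq:M}
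\rho_k\le M\lambda_k\ \text{ and }\ \|v^k\|\le M\quad\text{whenever }\max\{\|g^k\|,\sqrt{\rho_k}\}\le M.
\end{equation}
By Lemmas \ref{lem:feas} and \ref{lem:F}(ii), the vectors $g^k$ are bounded along any bounded run, so that $t_k\to\infty$ for such a run.

\begin{proposition}\label{prop:track}
For all $R,\tau,\eps>0$ there is $\delta>0$ with the following property. Suppose that a run satisfies $x^p,\dots,x^q\in B_R$, $d(x^p)\le\delta$, $t_q-t_p\le\tau$, and $\rho_k,\sigma_k\le\delta$ for $p\le k<q$. Then there is a trajectory $y$ on $[t_p,t_q]$ such that $\|X(t)-y(t)\|\le\eps$ on this interval.
\end{proposition}

\begin{proof}
Suppose not. For each $j\ge1$, take a segment $x^p,\dots,x^q$ of a run which violates the assertion for $\delta=1/j$. We suppress its dependence on $j$. Shift time so that $t_p=0$, and put $\tau_j:=t_q$. We may assume that $\tau_j\to\bar\tau\in[0,\tau]$.

By Lemma \ref{lem:feas}, $e_j:=\max_{p\le k\le q}d(x^k)\to0$. By Lemma \ref{lem:F}(ii), for large $j$ we may use \eqref{eq:M} for $p\le k<q$, with $M$ independent of $j$. Applying \eqref{eq:fejer} repeatedly with $c=P_C(x^k)$, we obtain
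\begin{equation}\label{eq:equi}
\|x^l-x^k\|\le2d(x^k)+\sum_{i=k}^{l-1}\rho_i\le2e_j+M(t_l-t_k),\qquad p\le k\le l\le q.
\end{equation}
This bounds the net displacement, however large the sum of the individual displacements may be.

Let $X_j:=x^k$ and $w_j:=v^k$ on $[t_k,t_{k+1})$ for $p\le k<q$, and let $X_j:=x^q$ and $w_j:=0$ on $[\tau_j,\tau]$. Since $\lambda_k\le j^{-1/2}$, \eqref{eq:equi} gives
\[
\|X_j(t')-X_j(t)\|\le M|t'-t|+2e_j+Mj^{-1/2}.
\]
By the Arzel\`a--Ascoli argument, a subsequence of $\{X_j\}$ converges uniformly on $[0,\tau]$ to an $M$-Lipschitz function $y$. Its values lie in $C$, because $e_j\to0$. For $t<\bar\tau$, \eqref{eq:v} and Lemma \ref{lem:F}(i) show that $\dist(w_j(t),\F(y(t)))\to0$. For $c\in C$, \eqref{eq:fejer} and \eqref{eq:v} give
\[
\|x^{k+1}-c\|^2\le\|x^k-c\|^2-2\lambda_k\langle v^k,x^k-c\rangle+M^2\lambda_k^2.
\]
Summing over $k$, we obtain \eqref{eq:int} with an error $O(j^{-1/2})$.

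By Lemma \ref{lem:closure}, $y$ is a trajectory on $[0,\bar\tau]$. Prolong it to a trajectory $\tilde y$ on a slightly longer interval. As $\tau_j\to\bar\tau$ and both $y$ and $\tilde y$ are continuous, $\sup_{[0,\tau_j]}\|X_j-\tilde y\|\to0$ along the subsequence. This contradicts the choice of the segments.
\end{proof}

\begin{definition}\label{def:unif}
The runs \texttt{converge uniformly} to $A$ if for all $R,\eps>0$ there are $\delta,L,R'>0$ with the following property. Every run $\{x^k\}_{k\ge p}$ with $x^p\in B_R$ and with $\rho_k,\sigma_k\le\delta$ for all $k\ge p$ remains in $B_{R'}$, and
\[
x^k\in A_\eps\quad\text{whenever}\quad\sum_{i=p}^{k-1}\rho_i\ge L\quad\text{or}\quad x^p\in A_\delta.
\]
\end{definition}

\begin{proposition}\label{prop:unif}
If $A$ is GAS, then the runs converge uniformly to $A$.
\end{proposition}

\begin{proof}
We may assume that $\eps\le1$ and $A_1\subseteq B_R$. By (S2) and (S3), choose $R'\ge R+3$ and $\tau>0$ such that trajectories starting in $B_{R+2}$ remain in $B_{R'-1}$ and lie in $A_{\eps/2}$ from time $\tau$ on. By (S1), choose $\eta\in(0,\eps/2]$ such that trajectories starting in $A_{2\eta}$ remain in $A_{\eps/2}$.

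Let $\delta'\le\eta$ be given by Proposition \ref{prop:track} for the data $(R'+1,2\tau+1,\eta)$. Decrease it so that Lemma \ref{lem:F}(ii) holds on $B_{R'+1}$ with $\delta'$ and some $M\ge1$. Let $\delta$ and $N$ be given by Lemma \ref{lem:feas} for $(R'+1,\delta')$, and decrease $\delta$ so that $\delta\le\delta'$ and $N\delta\le1$. Put $L:=1+M\tau$.

Consider a run as in Definition \ref{def:unif}. Let $m_0:=p$ if $x^p\in A_\delta$, and $m_0:=p+N$ otherwise. By Lemma \ref{lem:feas} and \eqref{eq:M},
\begin{equation}\label{eq:near}
d(x^k)\le\delta'\ \text{ and }\ \rho_k\le M\lambda_k\quad\text{if }k\ge m_0\text{ and }x^p,\dots,x^k\in B_{R'+1}.
\end{equation}
Call an index $m\ge m_0$ \emph{good} if $x^m\in B_{R+1}$ and $x^p,\dots,x^m\in B_{R'}$. By \eqref{eq:fejer} with $c=0$, the index $m_0$ is good.

Let $m$ be good. We claim that for each $q\ge m$ with $t_q-t_m\le2\tau+1$,
\begin{equation}\label{eq:window}
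x^q\in B_{R'},\qquad\text{and}\qquad x^q\in A_\eps\ \text{ if }t_q-t_m\ge\tau.
\end{equation}
This is clear for $q=m$. If it holds up to $q-1$, then $x^q\in B_{R'+1}$ by \eqref{eq:fejer}. By \eqref{eq:near} and Proposition \ref{prop:track}, $X$ is within $\eta$ of a trajectory on $[t_m,t_q]$. This trajectory starts in $B_{R+2}$, and \eqref{eq:window} follows. If $m=p$ and $x^p\in A_\delta$, it even starts in $A_{2\eta}$, so that $x^q\in A_\eps$ for all these $q$.

By \eqref{eq:near}, \eqref{eq:window} and $\sum_k\rho_k=\infty$, there is a first index $m'$ with $t_{m'}-t_m\ge\tau$. Since $\lambda_k\le1$, we have $t_{m'}-t_m\le\tau+1$, so $m'$ is good by \eqref{eq:window}. Repeating this step, we obtain good indices $m_0<m_1<\cdots$ such that the intervals $[t_{m_i}+\tau,t_{m_i}+2\tau+1]$ cover $[t_{m_0}+\tau,\infty)$. Thus the run remains in $B_{R'}$, and $x^k\in A_\eps$ whenever $t_k\ge t_{m_0}+\tau$ or $x^p\in A_\delta$. Finally, $\sum_{i=p}^{k-1}\rho_i\ge L$ implies $t_k\ge t_{m_0}+\tau$, by \eqref{eq:near} and $N\delta\le1$.
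\end{proof}

\begin{theorem}\label{thm:main}
Assume Conditions \ref{con:F} and \ref{con:T}, and let $A$ be GAS.
\begin{itemize}
\item[(i)] Every run satisfies either $\dist(x^k,A)\to0$ or $\|x^k\|\to\infty$.
\item[(ii)] For each $R>0$ there is $\delta>0$ such that the first alternative holds whenever $x^0\in B_R$ and all $\rho_k,\sigma_k\le\delta$. It also holds for every exact run if $\F$ is single-valued and satisfies \eqref{eq:coer}.
\item[(iii)] For any $x^0$ and any parameters satisfying \eqref{eq:par}, the restarted algorithm makes finitely many restarts, and $\dist(x^k,A)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\|x^k\|\not\to\infty$, there is $R$ such that $x^p\in B_R$ for arbitrarily large $p$. Given $\eps>0$, Proposition \ref{prop:unif} applies from such an index $p$ on, and yields $x^k\in A_\eps$ for all large $k$.

(ii) By (i), it suffices to show that the run is bounded. In the first case this follows from Proposition \ref{prop:unif}. In the second case we argue as in \cite{F86,CGRZ}. If $x^k\notin E$ and $\rho_k\le2\beta$, then \eqref{eq:coer} gives $\|z^k-q\|\le\|x^k-q\|$. So, by \eqref{eq:fejer}, for large $k$ the distance to $q$ can increase only when $x^k\in E$, and then by at most $\rho_k$.

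(iii) Take $R>\|x^0\|$, and let $\delta$ and $R'$ be as in Definition \ref{def:unif} for $\eps=1$. If there were infinitely many restarts, one of them would occur so late that thereafter $\rho_k,\sigma_k\le\delta$ and $2^m\ge R+R'$. The subsequent iterates would remain in $B_{R'}$ and cause no further restart, a contradiction. After the last restart the iterates form a bounded run, and (i) applies.
\end{proof}

\begin{remark}
By Remark \ref{rem:T} and Example \ref{ex:strict}, part (ii) contains \cite[Theorem 4.5]{CGRZ}. The behavior of $\F$ outside $C$ plays no role in the stability assumption, and Example \ref{ex:nonmon} shows that no monotonicity is needed on $C$ either. Example \ref{ex:escape} shows that the second alternative in (i) can occur.
\end{remark}

We next drop the stability assumption and describe all possible cluster sets.

\begin{theorem}\label{thm:limit}
Assume Conditions \ref{con:F} and \ref{con:T}. Fix any $x^0\in\R^n$ and any $\{\alpha_k\}$, $\{\rho_k\}$ as in \eqref{eq:par}. A set $K$ is the set of cluster points of a bounded run from $x^0$, for some choice of $\sigma_k\to0$ and $g^k\in\F^{\sigma_k}(x^k)$, if and only if $K$ is ICT.
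\end{theorem}

\begin{proof}
Along a bounded run we have $d(x^k)\to0$, $\lambda_k\to0$ and $t_k\to\infty$. Hence Proposition \ref{prop:track} gives \eqref{eq:apt}, and the cluster set is ICT by Lemma \ref{lem:ict}.

Conversely, let $K$ be ICT. Choose points $a_i\in K$, $i\ge1$, which cluster at every point of $K$, and concatenate $(1/i,1)$-chains in $K$ from $a_i$ to $a_{i+1}$. This gives a right-continuous function $Y:[0,\infty)\to K$ made of trajectories of duration at least $1$. Its jumps tend to zero, and its cluster set at $\infty$ is $K$. Between the jumps, write $\dot Y=-w-\nu$ as in Section \ref{sec:pre}. By \eqref{eq:traj}, the functions $\dot Y$, $w$ and $\nu$ are bounded by a constant $M$.

We choose $g^k$ so as to steer the iterates towards $Y$. Given $x^k$ and $t_k$, put
\[
\xi^k:=x^k-Y(t_k),\qquad h(\lambda):=\lambda\xi^k+\int_{t_k}^{t_k+\lambda}w(t)\,dt.
\]
Let $\lambda$ be the least number in $(0,\sqrt{\rho_k}]$ with $\|h(\lambda)\|=\rho_k$. If there is none, let $\lambda:=\sqrt{\rho_k}$. Set $g^k:=h(\lambda)/\lambda$. In the first case $\|g^k\|=\rho_k/\lambda\ge\sqrt{\rho_k}$. In the second case $\|g^k\|<\sqrt{\rho_k}$, since $h$ is continuous and $h(0)=0$. In both cases $\lambda$ equals the number $\lambda_k$ of \eqref{eq:clock}. Now compute $z^k$ and $x^{k+1}$ from $g^k$ as in Algorithm \ref{alg}.

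We claim that $\xi^k\to0$. Consider only indices so large that $\rho_k<1$. Then $\lambda_k<1$, so $Y$ has at most one jump in $(t_k,t_{k+1}]$. Denote this jump by $J^k$, with $J^k:=0$ if there is none, and put $\kappa_k:=\|J^k\|$. The definition of $g^k$ gives
\begin{equation}\label{eq:feedback}
z^k-Y(t_{k+1})=(1-\lambda_k)\xi^k+\int_{t_k}^{t_{k+1}}\nu(t)\,dt-\lambda_k(v^k-g^k)-J^k.
\end{equation}
Since $Y(t_{k+1})\in C$, the norm of this vector is at least $\|\xi^{k+1}\|$, by \eqref{eq:fejer}. Using \eqref{eq:v}, we first obtain
\[
\|\xi^{k+1}\|\le(1-\lambda_k)\|\xi^k\|+\lambda_k(M+1)+\kappa_k.
\]
By Lemma \ref{lem:rec} in the Appendix, $\{\xi^k\}$ is bounded. Hence $\{x^k\}$ and $\{g^k\}$ are bounded. It follows that $t_k\to\infty$, that $\kappa_k\to0$ and, by Lemma \ref{lem:feas}, that $d(x^k)\to0$.

On $[t_k,t_{k+1}]$ we have $\|Y(t)-Y(t_k)\|\le M\lambda_k+\kappa_k$, so \eqref{eq:normal} yields
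\[
\langle\nu(t),\xi^k\rangle\le M\left(d(x^k)+M\lambda_k+\kappa_k\right)
\]
almost everywhere on this interval. The right-hand side tends to zero. Squaring the norm of \eqref{eq:feedback}, we therefore get
\[
\|\xi^{k+1}\|^2\le(1-\lambda_k)\|\xi^k\|^2+\lambda_kb_k+M'\kappa_k
\]
with a constant $M'$ and nonnegative numbers $b_k\to0$. Apply Lemma \ref{lem:rec} again, letting first $k\to\infty$ and then $p\to\infty$. This proves the claim.

Consequently, $\eta_k:=\sup_{t_k\le t\le t_{k+1}}\|x^k-Y(t)\|\to0$, and the cluster set of $\{x^k\}$ is $K$. It remains to check that the errors vanish. Put
\[
\sigma_k:=\inf\{\sigma\ge0\mid g^k\in\F^\sigma(x^k)\}+\frac1{k+1},
\]
so that $g^k\in\F^{\sigma_k}(x^k)$. The vector $g^k$ is a mean value of $w(t)+\xi^k$ over $[t_k,t_{k+1}]$, so it lies in the closed convex hull of $\F^{\eta_k}(x^k)$. Along any subsequence with $x^k\to x\in K$, Lemma \ref{lem:F}(i) gives
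\[
\sigma_k\le\|x^k-x\|+\dist(g^k,\F(x))+\frac1{k+1}\to0.
\]
Since $\{x^k\}$ is bounded, $\sigma_k\to0$.
\end{proof}

The construction above makes essential use of the errors, and we do not claim that exact runs realize every ICT set. For this reason we give two converses of Theorem \ref{thm:main}, the second of which involves no errors.

\begin{theorem}\label{thm:nec}
Assume Conditions \ref{con:F} and \ref{con:T}.
\begin{itemize}
\item[(i)] Suppose that \textup{(S2)} holds, as it does under \eqref{eq:coer}. Fix $x^*\in C$, and fix $x^0$, $\{\alpha_k\}$ and $\{\rho_k\}$. Then all bounded runs with these data converge to $x^*$ if and only if $\{x^*\}$ is GAS.
\item[(ii)] Suppose that the restriction of $\F$ to $C$ is single-valued and locally Lipschitz, and let $A\subseteq C$ be nonempty and compact. Then the exact runs converge uniformly to $A$ if and only if $A$ is GAS.
\end{itemize}
\end{theorem}

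\begin{proof}
Sufficiency follows from Theorem \ref{thm:main} and Proposition \ref{prop:unif}. We prove necessity.

(i) By Theorem \ref{thm:limit}, every ICT set equals $\{x^*\}$. An ICT set exists, by (S2) and Lemma \ref{lem:ict}. Hence the constant function $x^*$ is a trajectory.

We claim that it is the only bounded trajectory on $(-\infty,0]$. Let $y$ be such a trajectory, and prolong it to a bounded trajectory on $\R$. By Lemma \ref{lem:ict}, $y(t)\to x^*$ as $t\to\pm\infty$. The compact set $y(\R)\cup\{x^*\}$ is then ICT. Indeed, using $y$ and the constant trajectory, we can travel for an arbitrarily long time from any of its points to any neighborhood of $x^*$, and likewise from any neighborhood of $x^*$ to any of its points. Thus $y\equiv x^*$.

If (S3) failed, there would be $R,\eps>0$, trajectories $y_j$ starting in $B_R$, and times $\tau_j\to\infty$ with $\|y_j(\tau_j)-x^*\|>\eps$. By (S2), Lemma \ref{lem:closure} and a diagonal argument, a subsequence of $y_j(\tau_j+\cdot)$ would converge to a bounded trajectory $y$ on $(-\infty,0]$ with $y(0)\ne x^*$. This contradicts the claim.

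If (S1) failed, there would be $\eps>0$ and trajectories $y_j$ on $[0,\infty)$ with $y_j(0)\to x^*$ and $\|y_j(\tau_j)-x^*\|>\eps$ for some $\tau_j$. By (S3), the times $\tau_j$ are bounded. Lemma \ref{lem:closure} then gives a nonconstant trajectory starting at $x^*$. Extending it by the constant $x^*$ for $t\le0$ and shifting time, we again contradict the claim.

(ii) Let $\eps>0$, and let $R$ be so large that $A_1\subseteq B_R$. Take $\delta\le1$, $L$ and $R'$ from Definition \ref{def:unif}. Let $y$ be a trajectory on $[0,\tau]$ with $y(0)\in B_R$. By Gronwall's inequality and the monotonicity of $N_C$, it is determined by $y(0)$.

For $j\ge1/\delta$, consider an exact run from $y(0)$ with steps $\rho_k=1/(j+k)$, and let $X_j$ be its step function. These runs remain in $B_{R'}$. Proposition \ref{prop:track}, Lemma \ref{lem:closure} and uniqueness show that $X_j\to y$ uniformly on $[0,\tau]$. Hence $y$ remains in $B_{R'}$, and it remains in $A_\eps$ if $y(0)\in A_\delta$. This proves (S1) and (S2).

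An exact run starting at a zero of $\F$ in $C$ is constant, so all such zeros belong to $A$. Hence there is $c>0$ such that $\|\F\|\ge c$ on $(C\cap B_{R'})\setminus A_\delta$. Let $\tau>L/c$. If $y$ meets $A_\delta$, then $y(\tau)\in A_\eps$ by what we have just shown. Otherwise, let $k=k(j)$ satisfy $t_k\le\tau<t_{k+1}$ in the $j$-th run. By \eqref{eq:clock}, Lemma \ref{lem:F} and bounded convergence,
\[
\sum_{i<k}\rho_i\ge\sum_{i<k}\lambda_i\|g^i\|\longrightarrow\int_0^\tau\|\F(y(t))\|\,dt\ge c\tau>L\qquad(j\to\infty).
\]
Thus $X_j(\tau)\in A_\eps$ for large $j$, and again $y(\tau)\in A_\eps$. This proves (S3).
\end{proof}

We close this section with a version of Theorem \ref{thm:main} in infinite dimensions. For $T_k=T$, $C=\Fix(T)$ and $s=1$, Condition \ref{con:T} is then the bounded regularity used in \cite{GRZ17}.

\begin{theorem}\label{thm:hilbert}
Let $\R^n$ be replaced by a real Hilbert space, let $\F$ be single-valued and Lipschitz continuous, and let Condition \ref{con:T} hold. If $A$ is GAS, then all the conclusions of Theorem \ref{thm:main} hold, with distances taken in the norm.
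\end{theorem}

\begin{proof}
Lemmas \ref{lem:step} and \ref{lem:feas} hold unchanged, and Lemma \ref{lem:F}(ii) is obvious. The proofs of Proposition \ref{prop:unif} and Theorem \ref{thm:main} use only these lemmas and Proposition \ref{prop:track}. So it suffices to prove the latter.

Let $\ell$ be the Lipschitz constant of $\F$. By \cite{CJ}, there is a trajectory $y$ on $[t_p,\infty)$ with $y(t_p)=P_C(x^p)$. By \eqref{eq:traj} and Gronwall's inequality, $y$, $\dot y$, $\F(y)$ and $\nu$ are bounded on $[t_p,t_q]$ in terms of $R$ and $\tau$. For $\delta\le1$, so are the vectors $v^k$. Let $o(1)$ denote quantities which tend to zero with $\delta$, uniformly over the segments under consideration. With $\xi^k:=x^k-y(t_k)$, \eqref{eq:fejer} gives
\[
\|\xi^{k+1}\|\le\Big\|\xi^k+\int_{t_k}^{t_{k+1}}\big(\F(y(t))-v^k+\nu(t)\big)\,dt\Big\|.
\]
Here $\|\F(y(t))-v^k\|\le\ell\|\xi^k\|+o(1)$ by \eqref{eq:v}, and $\langle\nu(t),\xi^k\rangle\le o(1)$ by \eqref{eq:normal} and Lemma \ref{lem:feas}. Therefore
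\[
\|\xi^{k+1}\|^2\le(1+2\ell\lambda_k)\|\xi^k\|^2+\lambda_k\,o(1).
\]
It follows that $\|\xi^k\|^2\le e^{2\ell\tau}(\delta^2+\tau\,o(1))$ for $p\le k\le q$. Since $\lambda_k\le\sqrt\delta$, we conclude that $\|X-y\|=o(1)$ on $[t_p,t_q]$.
\end{proof}

\section{An application}\label{sec:app}

Let $D\subseteq\R^n$ be closed and convex, and let $f_1:\R^n\to\R$ be convex and attain its minimum over $D$. Consider the hierarchical problem
\begin{equation}\label{eq:hier}
\text{minimize }f_2(x)\quad\text{subject to }x\in C:=\Argmin\{f_1\mid D\}.
\end{equation}
The resolvent $T:=(I+\partial f_1+N_D)^{-1}$ is a continuous cutter with $\Fix(T)=C$. In \cite[Section 5]{CGRZ}, method \eqref{eq:method} is applied to \eqref{eq:hier} with a differentiable $f_2$ whose gradient is strongly monotone. We need neither convexity nor differentiability of $f_2$.

Let $f_2:\R^n\to\R$ be locally Lipschitz. Its Clarke subdifferential $\F:=\partial f_2$ is admissible, and the set of \texttt{stationary points}
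\[
S:=\{x\in C\mid0\in\partial f_2(x)+N_C(x)\}
\]
contains all local solutions of \eqref{eq:hier}; see \cite[Chapter 2]{Clarke}. We use the chain rule of Davis, Drusvyatskiy, Kakade and Lee \cite[Theorem 5.8]{DDKL}: if $f_2$ is also semialgebraic and $y$ is absolutely continuous, then for almost every $t$,
\begin{equation}\label{eq:chain}
(f_2\circ y)'(t)=\langle w,\dot y(t)\rangle\quad\text{for all }w\in\partial f_2(y(t)).
\end{equation}
They used it to analyze subgradient methods with exact projections. Theorem \ref{thm:limit} allows us to follow their argument when only a cutter is available. Note that the set $C$ in \eqref{eq:hier} is semialgebraic if $f_1$ and $D$ are.

\begin{theorem}\label{thm:app}
Let $f_2$ be locally Lipschitz, let $f_2$ and $C$ be semialgebraic, let $\F=\partial f_2$, and assume Condition \ref{con:T}. Then, along every bounded run, $f_2(x^k)$ converges and all cluster points belong to $S$. If $f_2|_C$ has bounded sublevel sets, then every sequence generated by the restarted algorithm is bounded and has these properties.
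\end{theorem}

\begin{proof}
By \eqref{eq:chain} and \eqref{eq:orth}, every trajectory satisfies $(f_2\circ y)'=-\|\dot y\|^2$ almost everywhere. If $f_2(y(1))=f_2(y(0))$, then $y$ is constant on $[0,1]$, so $y(0)\in S$. Hence Lemma \ref{lem:lyap} applies with $V=f_2|_C$ and $\Lambda=S$.

We show that $f_2(S)$ is finite. By the Tarski--Seidenberg theorem, $S$ is semialgebraic. It therefore has finitely many connected components, and any two points of a component are joined in $S$ by a continuous path $y$ which is $C^1$ outside a finite set \cite[Chapter 2]{BCR}. At each point of such a path there is $w\in\partial f_2(y(t))$ with $-w\in N_C(y(t))$. By \eqref{eq:chain} and \eqref{eq:orth}, $f_2\circ y$ is constant on each smooth piece, and hence constant. So $f_2$ is constant on each component of $S$.

The first assertion now follows from Theorem \ref{thm:limit} and Lemma \ref{lem:lyap}(i). If the sublevel sets are bounded, then $S\ne\emptyset$, and $\{x\in C\mid f_2(x)\le\max f_2(S)\}$ is GAS by Lemma \ref{lem:lyap}(ii). By Theorem \ref{thm:main}(iii), the restarted algorithm eventually follows a bounded run.
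\end{proof}

\begin{example}
The function $f_2(x):=\|x\|_1-\theta\|x\|_2$, with $0<\theta<1$, favors sparse vectors. It is Lipschitz, semialgebraic and coercive, but for $n\ge2$ it is neither convex nor differentiable. If $f_1$ and $D$ are semialgebraic, then by Theorem \ref{thm:app} the restarted algorithm approaches the set of stationary points of \eqref{eq:hier} from every starting point. Each step uses one subgradient of $f_2$ and one value of $T$.
\end{example}

\section{Appendix}

\begin{lemma}\label{lem:rec}
For $k\ge p$, let $\lambda_k\in(0,1]$ and $t_{k+1}=t_k+\lambda_k$, and let the nonnegative numbers $a_k$, $b_k$ and $\kappa_k$ satisfy
\[
a_{k+1}\le(1-\lambda_k)a_k+\lambda_kb_k+\kappa_k.
\]
Let $\Theta\subseteq\R$ be a set whose points are at least $1$ apart, and suppose that $\kappa_k=0$ unless $(t_k,t_{k+1}]$ meets $\Theta$. Then
\[
a_k\le e^{-(t_k-t_p)}a_p+\sup_{i\ge p}b_i+5\sup_{i\ge p}\kappa_i\quad\text{for all }k\ge p.
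\]
\end{lemma}

\begin{proof}
Fix $k$ and put $\pi_i:=\prod_{l=i}^{k-1}(1-\lambda_l)\le e^{-(t_k-t_i)}$. Iterating the inequality gives
\[
a_k\le\pi_pa_p+\sum_{i=p}^{k-1}\pi_{i+1}(\lambda_ib_i+\kappa_i).
\]
The numbers $\pi_{i+1}\lambda_i=\pi_{i+1}-\pi_i$ sum to at most $1$. If $\kappa_i>0$, choose $\theta_i\in\Theta\cap(t_i,t_{i+1}]$. Then $\pi_{i+1}\le e^{1-(t_k-\theta_i)}$. The points $\theta_i$ are distinct and do not exceed $t_k$. Hence the corresponding weights $\pi_{i+1}$ sum to at most $e/(1-e^{-1})<5$.
\end{proof}

\end{document}
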